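\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\K}{\mathcal K}
\newcommand{\eps}{\varepsilon}
\newcommand{\op}{\mathrm{op}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\av}[1]{\langle#1\rangle}
\DeclareMathOperator{\tr}{tr}

\title{Stable from Every Start:\\ The Edge of Chaos as a Worst-Case Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mean field theory divides the initializations of a sigmoidal network into an ordered and a chaotic phase. It does so by following one starting vector, chosen before the weights, through a bounded number of layers. We prove that in the entire ordered phase, boundary included, it describes a Gaussian network of large finite width for all starting vectors at once. For recurrent networks this remains true for all time. Every trajectory acquires the predicted length, and no perturbation grows at a rate exceeding the predicted one by more than a margin that vanishes with the width. The edge of chaos is therefore the exact threshold for global stability with width-independent constants, although the weight matrix may have arbitrarily large spectral radius. For bounded i.i.d.\ inputs that move the network between the phases, we prove that a negative mean field Lyapunov exponent implies global stability. The key step is a sharp inequality for a single neuron with adversarially perturbed Gaussian input.
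\end{abstract}

\section{Introduction}

A rule for initializing a network is a promise about the particular network that is drawn. Hanin and Rolnick \cite{HR} showed that for ReLU nets such a promise can hold on average and fail for the individual network. Even when the mean length of activations is preserved (their failure mode FM1 is avoided), the variance of lengths across layers is exponential in the sum of reciprocals of the widths (FM2). Their theorems concern a fixed input and independent layers. They named sigmoidal activations, recurrent networks and several simultaneous inputs as directions to pursue.

We treat the three together. For sigmoidal nets the standard rule is to choose the weight and bias variances on a curve called the edge of chaos, or on its ordered side \cite{Poole,Schoenholz}. The calculation behind this rule assumes that the vector entering a layer is independent of that layer's weights. The assumption is false for a worst-case input, and a recurrent network has unlimited time to find states adapted to its own weights. So the calculation leaves open two worst-case failure modes:
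\begin{itemize}
\item[\textbf{(WC1)}] From some start, the activations do not settle at the predicted length.
\item[\textbf{(WC2)}] From some start, perturbations grow at a larger exponential rate than predicted.
\end{itemize}
One spurious equilibrium or one unstable periodic orbit could produce these failures. We establish the following.
\begin{itemize}
\item \textbf{Neither failure mode occurs in the ordered phase or on the edge of chaos.} This holds to any prescribed accuracy once the width exceeds a constant. The depth may be exponential in the width for fully connected nets, and infinite for recurrent nets.
\item \textbf{Global stability is decided by the edge of chaos, not by the spectral radius.} In the interior of the ordered phase a recurrent net forgets every initial state, at the mean field rate and with constants independent of the width. In the chaotic phase no such bound holds.
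\item \textbf{For i.i.d.\ inputs it suffices to be ordered on average.} The network may spend most steps on the chaotic side, as long as the mean field Lyapunov exponent is negative.
\end{itemize}

\section{Related Work}

The transition to chaos in random networks was found by Sompolinsky, Crisanti and Sommers \cite{SCS}. In discrete time, with noise or random biases, the phase diagram goes back to \cite{MSS,Cessac}. It was derived for deep feed-forward nets in \cite{Poole,Schoenholz}. Massar and Massar \cite{Massar} and Wainrib and Galtier \cite{WG} computed the mean field Lyapunov exponent of a driven network, and the latter proposed its sign as a criterion for local stability. Rigorous versions of mean field theory \cite{MS,Yang} fix the time horizon and take the initial state independent of the weights. Seleznova \cite{Seleznova} shows that for linear recurrences of width $n$, finite-width corrections to the length matter already after about $\sqrt n$ steps. Equilibria of random recurrent nets are counted in \cite{WT,Equilibria}. Such counts do not control other orbits.

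Forgetting of all initial states is Jaeger's echo state property \cite{Jaeger}. For weights of variance $\sigma^2/n$, his operator norm condition gives it when $\sigma<1/2$. The refinements in \cite{BY,Yildiz} force the spectral radius to be below one, so they cannot pass $\sigma=1$. Zhang, Miller and Wang \cite{ZMW} obtain contraction with high probability for $\sigma<1$, for a given pair of states. The input-dependent condition of Manjunath and Jaeger \cite{MJ} asks the input to saturate all neurons simultaneously. Experiments suggest a much larger stable region \cite{Gallicchio}. We know of no earlier proof of global stability up to the edge of chaos for any $\sigma>1$.

One of our tools is a matrix form of Gordon's inequality \cite{Gordon}. Montanari and Zhou \cite{MZ} bound how far the image of an adversarial vector under a Gaussian matrix can be from Gaussian. Matrix min-max theorems were recently given by Ghane, Malik and Hassibi \cite{GMH} in the convex case and by Bosch \cite{Bosch} in the non-convex case. Bosch also works with Gibbs measures and shows that a skew-symmetric term vanishes asymptotically. We need a different auxiliary problem, in which one coupling serves all columns, so we give a full proof. Its overlap step adapts the Ghirlanda--Guerra identities \cite{GG}, Talagrand's positivity argument (see \cite{PanBook}) and Panchenko's proof that overlap matrices are symmetric \cite{PanPotts}. The main new ingredients are Theorem \ref{T:neuron} and the Lyapunov function that it yields.

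\section{Results}

We first describe the results and the mechanism behind them. Consider
\[x_{t+1}=\phi(\sigma Wx_t+Uv_t),\]
where $\phi$ is a sigmoid such as $\tanh$, the matrix $W$ has i.i.d.\ $N(0,1/n)$ entries, and $U$ is standard Gaussian. The matrices may be reused or redrawn from layer to layer. The vector $v_t$ carries the external input, and a constant coordinate of $v_t$ produces a Gaussian bias. We call $|v_t|^2$ the \emph{drive}. Without external input it is the bias variance.

At constant drive $b>0$, mean field theory predicts Gaussian pre-activations of a certain variance $q_*$, and it predicts that each layer multiplies the squared length of a perturbation by a certain factor $\chi_*$. The ordered phase is $\chi_*<1$ and the edge of chaos is $\chi_*=1$. For $\sigma>1$ the edge is a curve $b=b_c(\sigma)$, and the ordered phase lies above it. For $\tanh$ one has $b_c\sim(\sigma^2-1)^3/6$ as $\sigma\downarrow1$.

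\subsection{Avoiding WC1: Lengths from Every Start}

\begin{theorem}[Lengths (informal)]
Suppose that the drive stays in the ordered phase or on the edge. After a number of layers that does not depend on the width, the pre-activations of every trajectory are close to their mean field law, and they stay close.
\end{theorem}

In particular, at constant drive the empirical variance of lengths across the layers of a recurrent sigmoidal net stays small for every start, however large the ratio of depth to width. The independent ReLU layers of \cite{HR} behave in the opposite way.

\subsection{Avoiding WC2: Perturbations from Every Start}

\begin{theorem}[Global stability (informal)]
At constant drive with $\chi_*\le1$, the global Lipschitz constant of the first $t$ layers is at most $Ce^{\eps t}\chi_*^{t/2}$, where $\eps$ is as small as we like for large width. The factor $\chi_*$ cannot be improved, and for $\chi_*>1$ there is no bound uniform in depth and width.
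\end{theorem}

This is not a property of a single layer. At the state where all pre-activations vanish the Jacobian is $\sigma W$, so for $\sigma>1$ a wide layer is not a contraction in any norm.

\subsection{Inputs that Cross the Edge}

\begin{theorem}[Random inputs (informal)]
Suppose that the drives are bounded and i.i.d., with mean field Lyapunov exponent $\lambda<0$. Then almost surely all trajectories of a wide recurrent net merge, with exponent at most $\lambda+\eps$.
\end{theorem}

\subsection{Why Bad Starts Cannot Persist}

If $x$ is chosen after $W$, the coordinates of $Wx$ need not look Gaussian. Call the distance from the pre-activations to their Gaussian part the \emph{defect} $\rho_t$. Proposition \ref{P:rep} bounds it by the correlation of $x_t$ with an auxiliary noise that is independent of all the Gaussian parts. Such a correlation can only be inherited from the previous defect. We deduce that $\rho_{t+1}^2\le\chi(\hat q_t)\rho_t^2$ up to a small error, where $\chi(\hat q_t)$ is the mean field factor at the current variance $\hat q_t$.

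This alone is not enough. A trajectory can use its defect to keep its length small. That keeps the neurons out of saturation and can make $\chi(\hat q_t)>1$. Theorem \ref{T:neuron} shows that such a trajectory loses at least as much as it gains. The quantity
\[\rho_t^2/\min\{\hat q_t,q_*\}\]
decreases along every trajectory, until it is negligible, whenever $\chi_*\le1$.

\section{Notation}

We write $|\cdot|$ for the Euclidean or Frobenius norm, and $\norm{\cdot}=|\cdot|/\sqrt n$, where $n$ is the width. For a random variable, $\norm\cdot$ is the $L^2$ norm. We write $\mathcal W_2$ for the quadratic Wasserstein distance and $\gamma_q$ for an $N(0,q)$ variable.

Throughout, $\phi$ is odd and bounded, $\phi'(0)=1$, and $\phi'$ is Lipschitz, positive, and nonincreasing on $[0,\infty)$. Examples are $\tanh x$, $\arctan x$, $x/(1+|x|)$ and $\operatorname{erf}(\sqrt\pi x/2)$.

\begin{definition}[Random nets with arbitrary weight tying]\label{D:net}
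Let $W_1,\dots,W_m\in\R^{n\times n}$ have $N(0,1/n)$ entries and $U_1,\dots,U_m\in\R^{n\times k}$ have $N(0,1)$ entries, all independent. Fix $\sigma>0$. A start $x_0\in\R^n$, indices $j_t\in\{1,\dots,m\}$ and inputs $v_t\in\R^k$ determine the trajectory
\[z_t=\sigma W_{j_t}x_t+U_{j_t}v_t,\qquad x_{t+1}=\phi(z_t),\qquad t\ge0.\]
We set $M_t=\norm{x_t}^2$ and $J_t=\partial x_t/\partial x_0$.
\end{definition}

The case $m=1$ is a recurrent net. Distinct indices give a fully connected net of depth at most $m$. We say that an event holds \emph{with overwhelming probability} if there is $c>0$ such that it has probability at least $1-e^{-cn}$ whenever $n\ge1/c$, $k\le cn$ and $m\le e^{cn}$. Constants never depend on $n$, $k$ or $m$.

Define
\[F(q)=\E\phi(\gamma_q)^2,\qquad \chi(q)=\sigma^2\E\phi'(\gamma_q)^2,\qquad \Delta(q)=q\,\E\phi'(\gamma_q)^2-F(q).\]
A \emph{mean field sequence} is a solution of
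\begin{equation}\label{E:mf}
q_t=\sigma^2F(q_{t-1})+|v_t|^2,\qquad t\ge0,\quad q_{-1}>0.
\end{equation}
For $b>0$, let $q_*$ be the unique solution of $q=\sigma^2F(q)+b$ (see Lemma \ref{L:basic}), and put $\chi_*=\chi(q_*)$. Then
\begin{equation}\label{E:edge}
\sigma^2\Delta(q_*)=b-(1-\chi_*)q_*.
\end{equation}
For $\sigma>1$, define $q_c$ by $\chi(q_c)=1$ and put $b_c=\sigma^2\Delta(q_c)>0$. At $b=b_c$ we have $q_*=q_c$ and $\chi_*=1$.

\section{Formal statements}

\begin{theorem}\label{T:main}
Let $\sigma>0$ and $0<b\le B$, and suppose that $\chi_*\le1$. For every $\eps>0$ there are $t_0$ and $C$ such that the following holds with overwhelming probability. Take any start, any indices, and any inputs with $b\le|v_t|^2\le B$ for all $t$. Let $(q_t)$ be the mean field sequence with $q_{-1}=q_*$. Then
\begin{equation}\label{E:length}
\mathcal W_2\Big(\frac1n\sum_{i=1}^n\delta_{z_{t,i}},\,N(0,q_t)\Big)\le\eps,\qquad |M_{t+1}-F(q_t)|\le\eps\qquad\text{for all }t\ge t_0,
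\end{equation}
and
\begin{equation}\label{E:jac}
\norm{J_t}_\op\ \le\ Ce^{\eps t}\prod_{s<t}\chi(q_s)^{1/2}\ \le\ Ce^{\eps t}\chi_*^{t/2}\qquad\text{for all }t\ge0.
\end{equation}
\end{theorem}

The start, the indices and the inputs may all depend on the weights.

\begin{corollary}[Global stability and FM2]\label{C:main}
In the setting of Theorem \ref{T:main}, the following hold with overwhelming probability.
\begin{enumerate}
\item[(i)] Any two trajectories with the same indices and inputs satisfy $\norm{x_t-x_t'}\le Ce^{\eps t}\chi_*^{t/2}\norm{x_0-x_0'}$. If $\chi_*<1$, a recurrent net with constant input has exactly one equilibrium, and it attracts all of $\R^n$.
\item[(ii)] If $|v_t|^2=b$ for all $t$, then for every start the empirical variance of $M_1,\dots,M_d$ is at most $\eps^2+C/d$ for all $d\ge1$.
\end{enumerate}
\end{corollary}

The matching lower bound is the usual finite-time mean field statement (compare \cite{Yang}). We include its short proof.

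\begin{proposition}[Sharpness]\label{P:sharp}
Fix any $\sigma>0$, a time $t$, drives $|v_0|^2,\dots,|v_{t-1}|^2$ and a mean field sequence. For deterministic indices and inputs with these drives, and every $\eps>0$, the probability that
\[\sup_{x_0}\norm{J_t}_\op\ge(1-\eps)\prod_{s<t}\chi(q_s)^{1/2}\]
tends to one as $n\to\infty$.
\end{proposition}

Consequently, at constant drive $b>0$, there are constants $C$ and $r<1$ such that $\sup_{x_0}\norm{J_t}_\op\le Cr^t$ for all $t$, with probability tending to one, \emph{if and only if} $\chi_*<1$.

Now let $\sigma>1$, and let the drives $b_t$ be i.i.d.\ with a fixed law on $[0,B]$. The maps in \eqref{E:mf} contract $\log q$ on compact invariant intervals (Lemma \ref{L:basic}). Hence the mean field Lyapunov exponent
\[\lambda=\lim_{t\to\infty}\frac1{2t}\sum_{s<t}\log\chi(q_s)\]
exists almost surely and in mean. It is deterministic and does not depend on $q_{-1}$.

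\begin{theorem}\label{T:random}
Suppose that $\lambda<0$ and let $\eps>0$. With overwhelming probability the weights are such that, for almost every sequence $(b_t)$,
\[\limsup_{t\to\infty}\frac1t\log\sup\norm{J_t}_\op\le\lambda+\eps.\]
The supremum is over all starts, all indices, and all inputs with $|v_s|^2=b_s$.
\end{theorem}

Both theorems rest on the next two statements. The first concerns one neuron.

\begin{theorem}\label{T:neuron}
Let $0<w\le q$ and $r>0$. Let $\gamma\sim N(0,q)$ and $h\sim N(0,1)$ be independent, and let $z$ be any random variable on the same space with $\E(z-\gamma)^2\le r^2w$. Then
\[\E[h\phi(z)]\ \le\ r\sqrt{\min\{\E\phi(z)^2,\,F(w)\}+\Delta(w)}\ -\ \kappa,\]
where $\kappa>0$ depends only on $\phi$ and on a compact subset of $(0,\infty)^2$ containing $(r,w)$.
\end{theorem}

For $w=q$ this is sharp as $r\to0$, as one sees from $z=\gamma+\alpha h\phi'(\gamma)$ with $\alpha\to0$. The second statement describes a Gaussian matrix acting on finitely many vectors that may depend on it.

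\begin{proposition}[Gaussian representation]\label{P:rep}
Fix $T\ge1$ and $\delta>0$. With overwhelming probability the following holds for every list of $T$ triples $(j_s,x_s,v_s)\in\{1,\dots,m\}\times\R^n\times\R^k$. There is a probability space carrying a uniform index $I\in\{1,\dots,n\}$ and three mutually independent centered Gaussian vectors $(g_s)_{s\le T}$, $(\xi_s)_{s\le T}$ and $h$, with $h$ standard in $\R^{T^2}$, $\E g_s^2=\norm{x_s}^2$ and $\E\xi_s^2=|v_s|^2$, such that for all $s$
\[\norm{(W_{j_s}x_s)_I-g_s}\le\big|\E[h\,x_{s,I}]\big|+\delta\norm{x_s},\qquad \norm{(U_{j_s}v_s)_I-\xi_s}\le\delta|v_s|.\]
Expectations refer to this auxiliary space, with the weights held fixed. The index $I$ need not be independent of the Gaussian vectors.
\end{proposition}

\section{Conclusion}

On the ordered side of the edge of chaos, and on the edge itself, the mean field description of a wide sigmoidal net holds for every start. Reusing the weights does not spoil it at any depth.

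The results have four limitations. The weights are Gaussian. The width required by the proof is far larger than practical widths. In the chaotic phase we exclude width-independent stability bounds, but do not describe the infinite-time behavior at fixed width. Finally, for drives that cross the edge we treat the i.i.d.\ case, and our argument does not cover periodic drives.

\appendix

\section{Proof of Theorem \ref{T:neuron}}

We begin with some elementary facts.

\begin{lemma}\label{L:basic}
The function $\chi$ decreases strictly from $\sigma^2$ to $0$. The functions $F(q)$, $q\chi(q)$ and
\begin{equation}\label{E:hardy}
\Delta(q)=q\,\E\big(\phi'(\gamma_q)-\phi(\gamma_q)/\gamma_q\big)^2
\end{equation}
are positive and increasing, and $F(q)/q$ decreases strictly from $1$ to $0$. On each compact subinterval of $(0,\infty)$ there is $\vartheta<1$ such that all the maps $q\mapsto\sigma^2F(q)+b$, $b\ge0$, are $\vartheta$-Lipschitz for the distance $|\log(q/q')|$.
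\end{lemma}

\begin{proof}
The first claim holds because $\phi'$ is even and decreases to $0$. Concavity gives $0<x\phi'(x)\le\phi(x)$ for $x>0$, and equality cannot hold everywhere since $\phi$ is bounded. As $qF'(q)=\E[\gamma_q\phi(\gamma_q)\phi'(\gamma_q)]$, we get $0<qF'/F<1$. This gives the claims about $F$ and the contraction.

We have $(\phi'-\phi/x)^2=\phi'^2-(\phi^2/x)'$, so \eqref{E:hardy} follows from Gaussian integration by parts. Finally, $q\E f(\gamma_q)=\sqrt{q/2\pi}\int f(x)e^{-x^2/2q}dx$ is increasing in $q$ for any $f\ge0$.
\end{proof}

Let $p_q$ be the $N(0,q)$ density and let $\Psi(u,q)=\E(\gamma_q-u)_+=qp_q(u)-u\,\mathbb P(\gamma_q>u)$. Then
\begin{equation}\label{E:psi}
\partial_q\Psi(u,q)=\tfrac12p_q(u),\qquad \partial_u\frac{\Psi(u,q)}u=-\frac{q\,p_q(u)}{u^2},\qquad 4\int_0^\infty\Psi(u,q)\,du=q.
\end{equation}
For $\alpha>0$ and $\beta\ge0$ we have the pointwise identity
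\[2\alpha h\phi(z)-\beta\phi(z)^2-(z-\gamma)^2+\gamma^2=2\int_0^z\big(\gamma+\alpha h\phi'(x)-x-\beta\phi(x)\phi'(x)\big)\,dx.\]
Since $\phi$ is odd, the right side is at most
\[2\sum_\pm\int_0^\infty\Big(\pm\big(\gamma+\alpha h\phi'(x)\big)-x-\beta\phi(x)\phi'(x)\Big)_+dx,\]
which does not involve $z$. Taking expectations gives
\begin{equation}\label{E:master}
2\alpha\E[h\phi(z)]\le r^2w+\beta\E\phi(z)^2+\mathcal I(\alpha,\beta,q),
\end{equation}
where
\[\mathcal I(\alpha,\beta,q)=4\int_0^\infty\Psi\big(x+\beta\phi\phi',\,q+\alpha^2\phi'^2\big)\,dx-q.\]
The function $\mathcal I$ is continuous by dominated convergence. We estimate it in two cases.

\begin{lemma}\label{L:I}
For $q\ge w>0$ and $\alpha,\beta>0$,
\begin{align}
\mathcal I(\alpha,0,q)&\le\mathcal I(\alpha,0,w)<\alpha^2\E\phi'(\gamma_w)^2,\label{E:IA}\\
\mathcal I(\sqrt{\beta w},\beta,q)&\le\mathcal I(\sqrt{\beta w},\beta,w)<\beta\Delta(w).\label{E:IB}
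\end{align}
\end{lemma}

\begin{proof}
By \eqref{E:psi} and Fubini's theorem,
\[\mathcal I(\alpha,0,q)=2\int_0^\infty\!\!\int_0^{\alpha^2\phi'(x)^2}p_{q+l}(x)\,dl\,dx=\int_0^{\alpha^2}\mathbb P\big(\alpha^2\phi'(\gamma_{q+l})^2>l\big)\,dl.\]
For $0<l<\alpha^2$ the set $\{\alpha^2\phi'^2>l\}$ is a nonempty bounded symmetric interval. Its Gaussian measure decreases strictly with the variance. Replacing $q+l$ by $w+l$, and then by $w$, proves \eqref{E:IA}.

For \eqref{E:IB}, define the following functions of $x>0$:
\[s=\sqrt{1+\beta\phi'^2},\qquad u=x+\beta\phi\phi',\qquad R=\sqrt{x^2+\beta\phi^2},\qquad S=u/s.\]
From $\phi\ge x\phi'$ we get $u\ge xs^2$. Direct computation gives $RR'=u$ and
\[R^2-S^2=\beta(\phi-x\phi')^2/s^2.\]
In particular $x\le S\le R$.

The variance $\Sigma=q+\beta w\phi'^2$ lies in $[q,qs^2]$. Hence $u^2/\Sigma\ge x^2/q$ and $p_\Sigma(u)\le p_q(x)$. It follows that
\[\partial_q\,\mathcal I(\sqrt{\beta w},\beta,q)=2\int_0^\infty p_\Sigma(u)\,dx-1\le0\qquad(q\ge w),\]
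which is the first inequality.

At $q=w$ we have $\Psi(u,ws^2)=s\Psi(S,w)=u\Psi(S,w)/S$. The substitution $x\mapsto R$ in \eqref{E:psi} gives $w=4\int_0^\infty u\Psi(R,w)/R\,dx$. Therefore
\[\mathcal I(\sqrt{\beta w},\beta,w)=4w\int_0^\infty u\int_S^R\frac{p_w(y)}{y^2}\,dy\,dx\le4w\int_0^\infty u\Big(\frac1S-\frac1R\Big)p_w(x)\,dx.\]
Moreover,
\[u\Big(\frac1S-\frac1R\Big)=\frac{s(R^2-S^2)}{R(R+S)}=\frac{\beta(\phi-x\phi')^2}{sR(R+S)}\le\frac\beta2\Big(\frac\phi x-\phi'\Big)^2,\]
with strict inequality wherever $\phi\ne x\phi'$. Now use \eqref{E:hardy}.
\end{proof}

To prove the theorem, first use \eqref{E:master} with $\beta=0$ and $\alpha^2=r^2w/\E\phi'(\gamma_w)^2$. By \eqref{E:IA},
\[\E[h\phi(z)]<r\sqrt{w\,\E\phi'(\gamma_w)^2}=r\sqrt{F(w)+\Delta(w)}.\]
Next use \eqref{E:master} with $\beta=r^2w/(\E\phi(z)^2+\Delta(w))$ and $\alpha=\sqrt{\beta w}$. By \eqref{E:IB},
\[\E[h\phi(z)]<r\sqrt{\E\phi(z)^2+\Delta(w)}.\]
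In each case the margin is at least $1/(2\alpha)$ times the gap in the strict inequality of Lemma \ref{L:I}. That gap is continuous and positive. When $(r,w)$ ranges over a compact subset of $(0,\infty)^2$, the positive parameters we chose range over compact subsets of $(0,\infty)$, because $\E\phi(z)^2\le\norm\phi_\infty^2$. This gives a uniform $\kappa>0$. \qed

\section{Proof of Theorem \ref{T:main} and Corollary \ref{C:main}}\label{A:main}

Here and in Appendix \ref{A:random} we assume Proposition \ref{P:rep}, which is proved in Appendix \ref{A:rep}. All drives are at most $B$. Put $q_+=\sigma^2\norm\phi_\infty^2+B$, so that $q_t\le q_+$ for $t\ge0$.

A \emph{window} is a stretch of $T$ consecutive steps of a trajectory that begins at a time at least $1$. We relabel its steps $0,\dots,T-1$. In a window $\norm{x_t}\le\norm\phi_\infty$. Given any $y_0\in\R^n$, let
\[y_{t+1}=\sigma\,\phi'(z_t)\odot W_{j_t}y_t\]
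be the propagated perturbation.

Apply Proposition \ref{P:rep} to the $2T$ triples $(j_t,x_t,v_t)$ and $(j_t,y_t,0)$. Identify each vector with its $I$th coordinate, which preserves $\norm\cdot$. Let $g_t'$ be the Gaussian variable attached to $y_t$, and set
\[\hat z_t=\sigma g_t+\xi_t,\qquad \hat q_t=\E\hat z_t^2=\sigma^2M_t+|v_t|^2,\qquad \rho_t=\norm{z_t-\hat z_t}.\]
The pair $(\hat z_t,g_t')$ is centered Gaussian and independent of $h$. For any prescribed $\delta\le1$, the proposition, used with a constant multiple of $\delta$, gives
\begin{equation}\label{E:rep}
\rho_t\le\sigma|\E[hx_t]|+\delta,\qquad \norm{W_{j_t}y_t-g_t'}\le|\E[hy_t]|+\delta\norm{y_t}
\end{equation}
in all windows at once. No further randomness of the weights is used.

Bessel's inequality gives $|\E[hx]|\le\norm x$. Hence $\rho_t\le\sigma\norm\phi_\infty+1$ and $\norm{W_j}_\op\le3$, so the Jacobian of any single step has norm at most $3\sigma$. Since $\phi$ is $1$-Lipschitz,
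\begin{equation}\label{E:q}
\big|\hat q_{t+1}-\sigma^2F(\hat q_t)-|v_{t+1}|^2\big|\le2\sigma^2\norm\phi_\infty\,\rho_t.
\end{equation}
We also use that $|\E[hx]|=\E[h_*x]$, where $h_*$ is the component of $h$ along a suitable deterministic unit vector. The variable $h_*$ is standard Gaussian and independent of all $\hat z_t$ and $g_t'$.

\begin{lemma}[Every trajectory becomes Gaussian]\label{L:enter}
Let $b>0$ satisfy $\chi_*\le1$, and let $\eta>0$. There are $t_1$ and $\delta_1>0$, independent of $T$, with the following property. Suppose that $\delta\le\delta_1$, that $t_1\le t<T$, and that $|v_s|^2\ge b$ for $t-t_1\le s\le t$. Then, for every mean field sequence,
\begin{equation}\label{E:close}
\rho_t\le\eta\qquad\text{and}\qquad|\log(\hat q_t/q_t)|\le\eta.
\end{equation}
\end{lemma}

\begin{proof}
For $s$ in the given range put
\[w_s=\min\{\hat q_s,q_*\}\in[b,q_*],\qquad r_s=\rho_s/\sqrt{w_s}\le\bar r:=(\sigma\norm\phi_\infty+1)/\sqrt b.\]
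By Lemma \ref{L:basic} and \eqref{E:edge}, the assumption $\chi_*\le1$ gives $\sigma^2\Delta(w_s)\le b$. So for $s<t$,
\[\sigma^2\big(\min\{M_{s+1},F(w_s)\}+\Delta(w_s)\big)\le\min\{\sigma^2M_{s+1}+b,\ \sigma^2F(q_*)+b\}\le w_{s+1}.\]
Fix $\eta_0\in(0,\bar r)$. Apply Theorem \ref{T:neuron} to $z_s$, $\hat z_s$ and $h_*$, with $w=w_s$ and $r=\max\{r_s,\eta_0\}$. Together with \eqref{E:rep} it gives
\[\rho_{s+1}\le r\sqrt{w_{s+1}}-\sigma\kappa+\delta,\]
where $\kappa$ belongs to the compact set $[\eta_0,\bar r]\times[b,q_*]$. If $\delta\le\sigma\kappa/2$, then
\[r_{s+1}\le\max\{r_s,\eta_0\}-\frac{\sigma\kappa}{2\sqrt{q_*}}.\]
Thus $r_s\le\eta_0$ after a bounded number of steps, and this persists up to time $t$.

From then on \eqref{E:q} and the contraction on $[b,q_+]$ give
\[|\log(\hat q_{s+1}/q_{s+1})|\le\vartheta\,|\log(\hat q_s/q_s)|+C\eta_0,\]
with $C$ and $\vartheta<1$ independent of $\eta_0$. The initial value is at most $\log(q_+/b)$. Choose $\eta_0$ small and then $t_1$ large.
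\end{proof}

\begin{lemma}[Perturbations along a nearly Gaussian trajectory]\label{L:tangent}
For every $\zeta>0$ there are $\eta>0$ and $C_1$, independent of $T$, such that if $\delta\le\eta$ and \eqref{E:close} holds for $\tau\le t<T$, then
\[\norm{y_T}\le C_1\norm{y_\tau}\prod_{t=\tau}^{T-1}e^\zeta\chi(q_t)^{1/2}.\]
\end{lemma}

\begin{proof}
Fix $\theta\in(0,1)$. Write $D=\phi'(z_t)$, $\hat D=\phi'(\hat z_t)$ and $A=\norm{\hat D}\le1$. Since $|D-\hat D|\le1$, we have $\E(D-\hat D)^4\le\operatorname{Lip}(\phi')^2\eta^2$. Take $\eta\le\theta^2$ so small that H\"older's inequality gives
\[\norm{(D-\hat D)g}\le\theta^2\norm g\qquad\text{for every centered Gaussian }g.\]

We have $\norm{\hat Dg_t'}\le A\norm{y_t}$. To see this, write $g_t'$ as a multiple of $\hat z_t$ plus an independent Gaussian, and note that $\hat D^2$ and $\hat z_t^2$ are negatively correlated. By independence, $\norm{\hat Dh_*}=A$ and $\E[h_*\hat Dg_t']=0$.

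Put $d_t=\norm{y_t}$ and $\pi_t=|\E[hy_t]|\le d_t$. By \eqref{E:rep}, $y_{t+1}=\sigma D(g_t'+u)$ with $\norm u\le\pi_t+\theta^2d_t$. Therefore
\begin{align*}
d_{t+1}&\le\sigma\big[(A+\theta^2)d_t+\pi_t+\theta^2d_t\big],\\
\pi_{t+1}&\le\sigma\big[\theta^2d_t+(A+\theta^2)(\pi_t+\theta^2d_t)\big].
\end{align*}
The combination $N_t=\theta d_t+\pi_t$ then satisfies
\[N_{t+1}\le\sigma\big[(A+\theta^2)N_t+\theta\pi_t+4\theta^2d_t\big]\le\sigma(A+6\theta)N_t.\]
Since $\chi$ decreases and $q\chi(q)$ increases, $\sigma A=\chi(\hat q_t)^{1/2}\le e^{\eta/2}\chi(q_t)^{1/2}$. Also $\chi(q_t)\ge\chi(q_+)>0$. So for small $\theta$ the last factor is at most $e^\zeta\chi(q_t)^{1/2}$. As $\theta d_t\le N_t\le2d_t$, we may take $C_1=2/\theta$.
\end{proof}

We can now prove Theorem \ref{T:main}. Take $\zeta=\eps/2$. Choose $\eta$ as in Lemma \ref{L:tangent}, and small compared with $\eps$. Choose $t_1$ and $\delta_1$ as in Lemma \ref{L:enter}, put $\delta=\min\{\delta_1,\eta\}$, and let $T>t_1$.

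Every time $t\ge t_0:=t_1+1$ is step $t_1$ of some window, so \eqref{E:close} holds at that time. The distance in \eqref{E:length} is at most $\rho_t+|\sqrt{\hat q_t}-\sqrt{q_t}|$, and $\phi^2$ is Lipschitz. This proves \eqref{E:length}.

In any window, bound each of the first $t_1$ steps by $3\sigma$ and apply Lemma \ref{L:tangent} to the rest. Since $y_0$ is arbitrary, the Jacobian of the window has norm at most
\[C_2e^{\eps T/2}\prod_{t<T}\chi(q_t)^{1/2},\]
with $C_2$ independent of $T$. Fix $T$ with $C_2\le e^{\eps T/2}$. Any trajectory splits into its first step, a sequence of windows, and fewer than $T$ further steps. Multiplying the bounds gives the first inequality in \eqref{E:jac}. The second holds because $q_t\ge q_*$ by induction.

For Corollary \ref{C:main}(i), integrate \eqref{E:jac} along the segment from $x_0$ to $x_0'$. If $\chi_*<1$ and $\eps$ is small, some iterate of the recurrent map is a strict contraction of $\R^n$, which gives the claim about the equilibrium. For (ii), the empirical variance is at most $d^{-1}\sum_{t=1}^d(M_t-F(q_*))^2$. All terms are bounded, and all but $t_0$ of them are at most $\eps^2$. \qed

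\section{Proof of Theorem \ref{T:random}}\label{A:random}

A long run of drives above $b_c$ makes every trajectory Gaussian. We show that a negative exponent then keeps it so.

Let $q_->0$ solve $\sigma^2F(q)=q$, and note that $q_-<q_c$. Use the mean field sequence with $q_{-1}=q_-$, which stays in $[q_-,q_+]$. If $b_t<b_c$ almost surely, then $q_t\le q_c$ for all $t$ and $\lambda\ge0$. Hence $\mathbb P(b_t\ge b_c)>0$.

Fix $0<\zeta<\min\{1,|\lambda|\}$, and take $\eta\le\zeta$ as in Lemma \ref{L:tangent}. By \eqref{E:q} and the contraction on $[q_-/e,\,eq_+]$, there is $\eta'\in(0,\eta]$ such that in any window
\begin{equation}\label{E:local}
\rho_t\le\eta',\quad|\log(\hat q_t/q_t)|\le\eta\quad\Longrightarrow\quad
\begin{cases}|\log(\hat q_{t+1}/q_{t+1})|\le\eta,\\ \rho_{t+1}\le e^\zeta\chi(q_t)^{1/2}\rho_t+\delta.\end{cases}
\end{equation}
The second line comes from \eqref{E:rep} and Theorem \ref{T:neuron} with $w=q=\hat q_t$, which give $\rho_{t+1}\le\chi(\hat q_t)^{1/2}\rho_t+\delta$.

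Let $(q_t^\tau)_{t\ge\tau}$ follow \eqref{E:mf} from $q_\tau^\tau=q_-$. It depends only on the drives after time $\tau$. By monotonicity $\chi(q_t)\le\chi(q_t^\tau)$. Since $\lambda+\zeta<0$, there is $L\ge1$ such that the event
\begin{equation}\label{E:future}
\sup_{t\ge\tau}\ \prod_{s=\tau}^{t-1}e^\zeta\chi(q_s^\tau)^{1/2}\le L
\end{equation}
has probability at least $1/2$. Take $t_1$ and $\delta_1$ from Lemma \ref{L:enter}, with $b=b_c$ and accuracy $\eta'/(2L)$.

Call $\tau\ge t_1$ \emph{good} if \eqref{E:future} holds and $b_s\ge b_c$ for $\tau-t_1\le s\le\tau$. The two conditions are independent, so $\tau$ is good with a fixed positive probability. By ergodicity there is $\tau_0$ such that a good $\tau\le\tau_0$ exists with probability at least $1-\zeta$.

For $T>\tau_0$, choose $\delta\le\min\{\delta_1,\eta\}$ with $\delta T(e\sigma)^T\le\eta'/2$. Consider any window whose drives are $b_0,\dots,b_{T-1}$, and suppose that $\tau\le\tau_0$ is good. Lemma \ref{L:enter} applies at time $\tau$. Induction using \eqref{E:local} then shows, for $\tau\le t<T$, that $|\log(\hat q_t/q_t)|\le\eta$ and
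\[\rho_t\le L\rho_\tau+\delta T(e\sigma)^T\le\eta'.\]
So Lemma \ref{L:tangent} applies from time $\tau$ on.

Let $\ell_T(b_0,\dots,b_{T-1})$ be the logarithm of the supremum of the Jacobian norms of all windows with these drives. We always have $\ell_T\le T\log(3\sigma)$. Hence
\[\ell_T\le C_3+\zeta T+\frac12\sum_{t<T}\log\chi(q_t)+C_4T\,\mathbf 1\{\text{no }\tau\le\tau_0\text{ is good}\},\]
where $C_3$ does not depend on $T$ or $\delta$, and $C_4=\log(3\sigma/\chi(q_+)^{1/2})$.

Choose $\zeta$ small and then $T$ large, so that the mean of the right side over the drives is at most $(\lambda+\eps)T$. This fixes $T$ and $\delta$, and with them the event in Proposition \ref{P:rep}. On that event, split time into the first step and consecutive windows. The corresponding values of $\ell_T$ are i.i.d.\ and bounded above. The strong law of large numbers completes the proof. \qed

\section{Proof of Propositions \ref{P:sharp} and \ref{P:rep}}\label{A:rep}

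Both proofs use a standard uniform law of large numbers.

\begin{lemma}\label{L:lln}
Fix $l\ge1$ and $\delta>0$. There is $c>0$ such that the following holds for large $n$. If $\Gamma$ is an $n\times k'$ standard Gaussian matrix with $k'\le cn$, then with probability at least $1-e^{-cn}$, for every $A\in\R^{k'\times l}$ with columns of norm at most one, the empirical law of the rows of $\Gamma A$ is within $\mathcal W_2$-distance $\delta$ of $N(0,A^\top A)$.
\end{lemma}

\begin{proof}
For fixed $A$, the expected distance is at most $\sqrt l$ times the expected distance for $n$ samples from $N(0,I_l)$, which tends to zero. The distance is $\sqrt{l/n}$-Lipschitz in $\Gamma$. So it exceeds $\delta/2$ with probability at most $e^{-c'n}$, where $c'=c'(l,\delta)$. When $\norm\Gamma_\op\le3\sqrt n$, the distance is $4$-Lipschitz in $A$. Take a union bound over a $\delta/8$-net, which has at most $C(l,\delta)^{k'}$ points.
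\end{proof}

\begin{proof}[Proof of Proposition \ref{P:sharp}]
Choose deterministic orthogonal $x_0,y_0$ with $\norm{x_0}^2=F(q_{-1})$ and $\norm{y_0}=1$, and let $y_s=J_sy_0$. For each weight matrix, orthonormalize the vectors that it multiplies, in order of appearance. Each new direction is determined by what has already been revealed. Its suitably normalized image is therefore a fresh standard Gaussian vector. So for $s<t$ the vectors $z_s$ and $W_{j_s}y_s$ are combinations of the columns of one $n\times3t$ standard Gaussian matrix.

By Lemma \ref{L:lln}, the joint empirical law of their coordinates is asymptotically centered Gaussian in $\mathcal W_2$, with variances $\sigma^2M_s+|v_s|^2$ and $\norm{y_s}^2$ and covariance $\sigma x_s^\top y_s/n$. Integrate $\phi(z)^2$, $\phi(z)\phi'(z)g$ and $\phi'(z)^2g^2$ against this law. By induction, in probability,
\[M_s\to F(q_{s-1}),\qquad x_s^\top y_s/n\to0,\qquad \norm{y_s}^2\to\prod_{s'<s}\chi(q_{s'}).\qedhere\]
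\end{proof}

Proposition \ref{P:rep} also needs the following comparison, which is proved in Appendix \ref{A:comp}. Write $Q_X=X^\top X/n$.

\begin{theorem}\label{T:comp}
Fix $T$ and $K$, and let $n\le n'\le Kn$. Let $W\in\R^{n\times n'}$ have i.i.d.\ $N(0,1/n)$ entries, and let $G\in\R^{n\times T}$ and $H\in\R^{n'\times T}$ be independent standard Gaussian matrices. Let $\K$ be any nonempty deterministic set of pairs $(X,Z)\in\R^{n'\times T}\times\R^{n\times T}$ with $\norm X,\norm Z\le K$. Then, uniformly in $\K$ and $n'$ as $n\to\infty$,
\[\E\inf_\K\norm{Z-WX}\ \ge\ \E\inf_\K\ \inf_{O}\ \norm{Z-GQ_X^{1/2}-OH^\top X/n}-o(1),\]
where $O$ ranges over the $n\times T$ matrices with $O^\top O=nI$.
\end{theorem}

\begin{proof}[Proof of Proposition \ref{P:rep}]
By a union bound over $m^T$ choices we may fix the indices $j_s$, and then assume $m=T$. By homogeneity we may assume $\norm{x_s}=|v_s|=1$.

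Put $W=[W_1\cdots W_T]$ and $U=[U_1\cdots U_T]$. Let $X\in\R^{Tn\times T}$ have $x_s$ in block $j_s$ of column $s$ and zeros elsewhere. Define $V\in\R^{Tk\times T}$ from the $v_s$ in the same way. The columns of $WX$ and $UV$ are $W_{j_s}x_s$ and $U_{j_s}v_s$.

Condition on $U$. Consider pairs $(X,Z)$ with $X$ of this form and with columns $\norm{Z_s}\le3$. Let $\K$ consist of those for which the conclusion of the proposition, with $Z_s$ in place of $W_{j_s}x_s$, fails for some $V$. This set does not depend on $W$. If it is empty, the last sentence of the proof applies directly.

Let $\tilde H\in\R^{n\times T^2}$ consist of the $T$ blocks of $H$ placed side by side. Apply Lemma \ref{L:lln} with accuracy $\delta/4$ to $\Gamma=[G\ U\ \tilde H]$ and $A=\operatorname{diag}(Q_X^{1/2},V,I)$. On the resulting event, for all $X$ and $V$, row $I$ of $[GQ_X^{1/2}\ \ UV\ \ \tilde H]$ can be coupled within $L^2$-distance $\delta/4$ to a triple $(g,\xi,h)$ with the required law.

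Suppose that on this event $\norm{Z-GQ_X^{1/2}-OH^\top X/n}\le\delta/2$ for some $O$. Column $s$ of $OH^\top X/n$ has norm at most $|\tilde H^\top x_s/n|\le|\E[hx_{s,I}]|+\delta/4$. Hence
\[\norm{Z_{s,I}-g_s}\le|\E[hx_{s,I}]|+\delta,\]
and so $(X,Z)\notin\K$. Thus the infimum on the right side of Theorem \ref{T:comp} is at least $\delta/2$ on this event.

Outside an exponentially unlikely set of $U$, the event has conditional probability at least $1/2$. Theorem \ref{T:comp} then gives $\E_W\inf_\K\norm{Z-WX}\ge\delta/8$ for large $n$. The infimum is a $\sqrt{T/n}$-Lipschitz function of the standard Gaussian matrix $\sqrt nW$. So, except with exponentially small probability, it is positive and no pair $(X,WX)$ belongs to $\K$. Since also $\norm{W_j}_\op\le3$ for all $j$, except with exponentially small probability, the proposition follows.
\end{proof}

\section{Proof of Theorem \ref{T:comp}}\label{A:comp}

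Notation in this appendix is local. We write $A\cdot B=\tr(A^\top B)$. Fix $\eps>0$.

\paragraph{Step 1: reduction.}
Partition $\K$ into boundedly many pieces, on each of which $Q_X^{1/2}$ varies by at most $\eps$. The infimum of $\norm{Z-WX}$ over a piece has variance $O(1/n)$, so it suffices to treat one piece. Pick one value $Q$ of $Q_X$ in it. Write $X=O_XQ_X^{1/2}$ with $O_X^\top O_X=nI$, replace $X$ by $O_XQ^{1/2}$, and then pass to an $\eps$-net. Both sides of the theorem change by $O(\eps)$, with a constant depending only on $T$ and $K$. So we may assume that $Q_X=Q$ on $\K$ and that $\K$ has at most $e^{K'n}$ elements, where $K'=K'(\eps,T,K)$. Put $\beta=K'/\eps^2$.

\paragraph{Step 2: interpolation.}
A \emph{spin} is a triple $(X,Z,\Theta)$ with $(X,Z)\in\K$ and $\Theta$ an orthogonal $T\times T$ matrix. The reference measure is the product of the uniform and Haar probability measures. Take $W,G,H$ independent. For $\tau\in[0,1]$ put
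\[Y=Z-\sqrt{1-\tau}\,WX-\sqrt\tau\,GQ^{1/2},\qquad C=\sqrt\tau\,H^\top X/n,\]
\[S=(Q_Y+\eps^2I)^{1/2},\qquad P=\Theta S-C.\]

The overlap of two spins is $R=X^\top X'/n$. The functions $u^\top Ru=(Xu)^\top(X'u)/n$ and $|R|^2=(XX^\top)\cdot(X'X'^\top)/n^2$ are positive semidefinite kernels, and hence so are their products. Let $\kappa_1,\dots,\kappa_N$ be finitely many such products, to be chosen in Step 4. Let $\Xi_i(X)$ be centered Gaussian processes with covariances $\kappa_i(R)$, independent of each other and of everything else. With $s=n^{3/8}$ and $y\in[1,2]^N$, define
\[\mathcal H=-\beta n|P|^2+s\sum_iy_i\,\Xi_i(X),\qquad \Phi(\tau)=\frac1{\beta n}\E_y\E\log\int e^{\mathcal H},\]
where $\E_y$ averages over uniform $y$. Brackets $\av\cdot$ denote averages over independent spins drawn from the Gibbs measure proportional to $e^{\mathcal H}$. Primes mark a second spin.

Let $L$ be the symmetric gradient of $|P|^2$ with respect to $Q_Y$, and let $\Lambda=YL$. Then
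\[\partial_Y\mathcal H=-2\beta\Lambda,\qquad \partial_C\mathcal H=2\beta nP.\]
Differentiating $S^2=Q_Y+\eps^2I$ shows that
\begin{equation}\label{E:lyap}
SL+LS=\Theta^\top P+P^\top\Theta.
\end{equation}
Since $S\succeq\eps I$, the quantities $|S|$, $|C|$, $|P|$, $|L|$ and $\norm\Lambda$ are bounded, uniformly over spins and $\tau$, by a polynomial in $\norm W_\op+\norm G+\norm H$ depending only on $\eps,T,K$. We call such quantities \emph{tame}. All moments of such a polynomial are bounded in $n$.

With dots denoting derivatives in $\tau$,
\[\operatorname{Cov}(\dot Y_{ia},Y'_{jb})=\tfrac12\delta_{ij}(Q-R)_{ab},\qquad \operatorname{Cov}(\dot C_{ia},C'_{jb})=\tfrac1{2n}\delta_{ij}R_{ab}.\]
The first covariance vanishes when the two spins agree. Gaussian integration by parts in $\Phi'=\E_y\E\av{2P\cdot\dot C-\frac2n\Lambda\cdot\dot Y}$ therefore gives
\begin{equation}\label{E:deriv}
\Phi'(\tau)=2\beta\,\E_y\E\Big\langle(P^\top P)\cdot Q-(P^\top P')\cdot R-\frac{\Lambda^\top\Lambda'}n\cdot(Q-R)\Big\rangle-\frac{T\tr Q}n.
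\end{equation}

\paragraph{Step 3: the rotation makes $Q_\Lambda$ at most $P^\top P$.}
By \eqref{E:lyap}, the matrix $\Omega=SL-\Theta^\top P$ is skew-symmetric. Taking the skew part of $\Omega S=SLS-S^2+\Theta^\top CS$ gives
\[\Omega S+S\Omega=\Theta^\top CS-SC^\top\Theta=:\Gamma.\]
So $|\Omega|\le|\Gamma|/(2\eps)$, and
\begin{equation}\label{E:QL}
Q_\Lambda=LQ_YL\preceq LS^2L=(\Theta^\top P+\Omega)^\top(\Theta^\top P+\Omega)\preceq P^\top P+(\text{tame})\,|\Gamma|\,I.
\end{equation}

Given $(X,Z)$, the Gibbs density of $\Theta$ is proportional to $e^{2\beta n\ell}$, where $\ell(\Theta)=\tr(\Theta^\top CS)$. Differentiate along $u\mapsto\Theta e^{uA}$ for a skew-symmetric $A$. Then $\ell'=\frac12A\cdot\Gamma$, and invariance of Haar measure gives $2\beta n\av{\ell'^2}=-\av{\ell''}$. The function $\ell''$ is tame. Summing over an orthonormal basis of skew-symmetric matrices gives
\begin{equation}\label{E:Gamma}
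\E\av{|\Gamma|^2}=O(1/n).
\end{equation}

\paragraph{Step 4: the overlap is nearly positive semidefinite.}
Let $\mathsf d(R)$ be the distance from $R$ to the symmetric positive semidefinite matrices. We claim that for every $\delta>0$ the kernels can be chosen, depending only on $\delta,T,K$, so that for large $n$ and all $\tau$
\begin{equation}\label{E:psd}
\E_y\E\av{\mathsf d(R)^2}\le2\delta^2.
\end{equation}

\emph{(a) Ghirlanda--Guerra identities.} Regard $\psi=\log\int e^{\mathcal H}$ as a convex function of $y_i\in[0,3]$, and let $\bar\psi=\E\psi$. The Gaussian Poincar\'e inequality and tameness give $\operatorname{Var}\psi=O(n)$. Integration by parts gives $\bar\psi'=O(s^2)$. Since $\bar\psi''=s^2\E\av{(\Xi_i-\av{\Xi_i})^2}$, we get
\[\E_y\E\av{(\Xi_i-\av{\Xi_i})^2}=O(1).\]
By convexity, for $0<a\le1$,
\[|\psi'-\bar\psi'|(y_i)\le\bar\psi'(y_i+a)-\bar\psi'(y_i-a)+\frac1a\sum_{u\in\{0,\pm a\}}|\psi-\bar\psi|(y_i+u).\]
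With $a=n^{-1/8}$ this gives $s\,\E_y\E|\av{\Xi_i}-\E\av{\Xi_i}|=O(as^2+\sqrt n/a)=O(n^{5/8})$. Altogether,
\[\E_y\E\av{|\Xi_i-\E\av{\Xi_i}|}=O(n^{1/4})=o(s).\]

Let $f$ be a deterministic function of $p$ spins with $|f|\le1$, and let $R_{jl}$ be the overlap of spins $j$ and $l$. Integrate by parts in $\E\av{f\,\Xi_i(X^1)}-\E\av f\E\av{\Xi_i}$. The terms with $\kappa_i(Q)$ cancel, and we obtain, for $\kappa=\kappa_i$,
\begin{equation}\label{E:GG}
\E_y\Big|p\,\E\av{f\kappa(R_{1,p+1})}-\E\av f\,\E\av{\kappa(R_{12})}-\sum_{l=2}^p\E\av{f\kappa(R_{1l})}\Big|=o(1).
\end{equation}
This extends to linear combinations of the $\kappa_i$ and the constants.

Let $\bar R=(R+R^\top)/2$. Then $\mathsf d(R)^2=|R|^2-|\bar R_+|^2$ is a continuous function of $|R|^2$ and finitely many $u^\top Ru$. By the Weierstrass theorem we can therefore choose the kernels so that \eqref{E:GG} holds, up to any prescribed additional error, for any given finite list of continuous functions $\kappa$ of $\mathsf d(R)$.

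\emph{(b) There are no large bad cliques.} There is $p_0=p_0(\delta,T,K)$ such that no $p_0$ spins satisfy $\mathsf d(R_{jl})\ge\delta/2$ for all $j<l$.

Suppose that they do. Given $a>0$ and $p$, if $p_0$ is large enough then Ramsey's theorem provides $2p$ of the spins whose overlaps $R_{jl}$, $j<l$, all lie within $a$ of one of these overlaps, say $R_*$. Let $A$ and $B$ be the averages of the first $p$ and the last $p$ matrices $X$. Then $|A^\top B/n-R_*|\le a$. Each of $\norm A^2$, $\norm B^2$ and $\tr(A^\top B/n)$ equals $\tr R_*+O(a+1/p)$. Hence $\norm{A-B}^2=O(a+1/p)$, and
\[\mathsf d(R_*)\le|R_*-Q_A|\le a+K\norm{A-B}.\]
This is less than $\delta/2$ for small $a$ and large $p$, a contradiction.

\emph{(c) Proof of the claim.} For $2\le p\le p_0$ put $\delta_p=\delta(1/2+1/p)$. Let $f_p$ be the indicator that $\mathsf d(R_{jl})\ge\delta_p$ for all $j<l\le p$, and put $\pi_p=\E\av{f_p}$. Let $\omega_p$ be a continuous $[0,1]$-valued function of $\mathsf d$ that equals $1$ on $[0,\delta_{p+1}]$ and $0$ on $[\delta_p,\infty)$. Then
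\[f_{p+1}\ge f_p\Big(1-\sum_{j\le p}\omega_p(R_{j,p+1})\Big),\qquad f_p\,\omega_p(R_{1l})=0\ \ (2\le l\le p),\qquad \E\av{\omega_p(R_{12})}\le1-\pi_2.\]
The function $f_p$ is symmetric in its spins. So \eqref{E:GG} with $\kappa=\omega_p$ gives $\pi_{p+1}\ge\pi_p\pi_2$, up to an error whose $y$-average is as small as we prescribe for large $n$. By (b), $\pi_{p_0}=0$. Hence $\E_y\pi_2^{p_0-1}$, and with it $\E_y\pi_2$, can be made as small as we wish. Since $\mathsf d(R)\le K^2$, this proves \eqref{E:psd}.

\paragraph{Step 5: conclusion.}
In \eqref{E:deriv}, replace $R$ by $\bar R$, at the cost of a tame multiple of $\mathsf d(R)$. We have $Q-\bar R=\frac12Q_{X-X'}\succeq0$. The symmetric part of $\Lambda^\top\Lambda'/n$ is at most $\frac12(Q_\Lambda+Q_{\Lambda'})$, to which we apply \eqref{E:QL}. After symmetrizing in the two spins, the expression in the bracket is at least
\[\tfrac12(P^\top P+P'^\top P')\cdot\bar R-(P^\top P')\cdot\bar R=\tfrac12\big((P-P')^\top(P-P')\big)\cdot\bar R\ge-\tfrac12|P-P'|^2\,\mathsf d(R),\]
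up to a tame multiple of $\mathsf d(R)+|\Gamma|+|\Gamma'|$. By \eqref{E:Gamma}, \eqref{E:psd} and the Cauchy--Schwarz inequality,
\[\Phi'(\tau)\ge-K''\beta\delta-o(1)\]
uniformly in $\tau$, with $K''=K''(\eps,T,K)$. Choose $\delta=\eps^2/(K''\beta)$.

By Jensen's inequality the processes $\Xi_i$ change $\Phi$ by $O(s^2/n)=o(1)$. At $\tau=0$ we have $|P|^2=\norm{Z-WX}^2+T\eps^2$ for every $\Theta$. Therefore
\[\Phi(0)\ge-\E\min_\K\norm{Z-WX}^2-T\eps^2-K'/\beta-o(1),\qquad \Phi(1)\le-\E\min|P_{\tau=1}|^2+o(1).\]
Combining the last three bounds gives
\[\E\min|P_{\tau=1}|^2\le\E\min_\K\norm{Z-WX}^2+(T+2)\eps^2+o(1).\]

At $\tau=1$, write $Y=O_YQ_Y^{1/2}$ with $O_Y^\top O_Y=nI$, and take $O=O_Y\Theta^\top$. Then
\[\norm{Z-GQ^{1/2}-OH^\top X/n}=|\Theta Q_Y^{1/2}-C|\le|P|+\sqrt T\eps.\]
Take square roots in the previous display, using Jensen's inequality on the left and the variance bound of Step 1 on the right. This proves the theorem with error $O(\eps)+o(1)$, and $\eps$ is arbitrary. \qed

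\end{document}
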